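# Choosing Starting Frequencies for the $H_\infty$-Norm from the Poles Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local methods for the $H_\infty$-norm are started from the largest gain found at frequencies derived from the poles. We ask how close to the norm this value can be guaranteed to be when $N>n$ frequencies are chosen from the $n$ poles alone. For the best frequencies and the worst poles, the factor lost is $\frac2\pi\log\frac{N}{N-n}$ plus a term between $0$ and $8$. The upper bound is an existence result, and it also holds on a single frequency band. On general compact sets of complex frequencies, free of poles, the law changes from logarithmic to linear. There $N$ points always give the factor $N/\lceil (N-n)/2\rceil$, and for odd $N-n$ this is asymptotically optimal as $N/(N-n)\to\infty$. In particular, $3n$ points determine the peak gain on any such set to within a factor of $3$.

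**Key words.** $H_\infty$-norm, starting values, prescribed poles, norming set, Cauchy-like matrix

**AMS subject classifications.** 15A60, 41A17, 41A20, 93C80

## 1. Introduction.

A locally convergent method for the $H_\infty$-norm returns a lower bound whose quality depends on where the iteration starts. In this paper we determine what a choice of starting frequencies based on the poles can guarantee.

Let $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times p}$, $C\in\mathbb C^{m\times n}$ and $D\in\mathbb C^{m\times p}$, with $n\ge1$. The system

$$\dot x=Ax+Bu,\qquad y=Cx+Du \tag{1.1}$$

has transfer matrix $G(s)=C(sI-A)^{-1}B+D$, and we put $G(\infty)=D$. For stable $A$ its $H_\infty$-norm is $\|G\|_\infty=\sup_{\omega\in\mathbb R}\sigma_{\max}(G(i\omega))$.

Level set methods [4] find this number by solving Hamiltonian eigenvalue problems. Freitag, Spence and Van Dooren [12] replace those problems by a Newton iteration that needs only linear solves. They start it from

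$$\gamma^{(0)}=\max\Big\{\sigma_{\max}(D),\ \max_j\sigma_{\max}(G(i\omega_j))\Big\}, \tag{1.2}$$

where the $\omega_j$ are the imaginary parts of rightmost or dominant poles (see also [18]). They report that many poles can be needed. In fact $\gamma^{(0)}$ can vanish even when all poles are used (Example 5.1).

We keep formula (1.2) but allow the frequencies to be any function of the eigenvalues of $A$. The same frequencies must then serve for all $B$, $C$ and $D$. Let $K(n,N)$ be the best factor for which $\|G\|_\infty\le K(n,N)\gamma^{(0)}$ can be guaranteed for every stable $A$ with $N$ frequencies, where $\infty$ counts as one if it is used. A dimension count shows that $N>n$ is necessary. We write throughout

$$d=N-n,\qquad \rho=N/d .$$

Our first result is that, for all $N>n$,

$$\frac2\pi\log\rho\ \le\ K(n,N)\ \le\ \frac2\pi\log\rho+8 . \tag{1.3}$$

Thus $(1+\varepsilon)n$ frequencies lose a factor of about $\frac2\pi\log(1/\varepsilon)$, whatever the order, the damping and the numbers of inputs and outputs.

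Peak gains are also needed on other sets, such as unions of bands, measured grids and boundaries of stability regions. Let $K^*(n,N)$ be the corresponding factor when the axis is replaced by the worst compact set containing no pole, with the sample points taken from that set. Our second result is that, with an absolute constant $c_0$,

$$\frac{2N}{d+1}\big(1-c_0\rho^{-1/2}\big)\ \le\ K^*(n,N)\ \le\ \frac{N}{\lceil d/2\rceil}. \tag{1.4}$$

The closest earlier work concerns polynomials on the unit circle, which correspond to $n$ coincident poles. For the $N$th roots of unity, Rakhmanov and Shekhtman [20] obtained the factor $1+O(\log\rho)$, Sheil-Small [22] obtained $\sqrt\rho$, and Dubinin [9] obtained $\sec(\pi n/2N)$. For rational interpolation, which is the case $d=1$, Lebesgue constants are estimated in [14] under restrictions on the poles. For unrestricted poles, the Bernstein–Szegő inequality of [3] yields $\sec(\pi n/2N)$ on an explicit grid. That grid can really lose a factor of order $\rho$ (Example 5.2), so (1.3) is an exponential improvement on it.

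On an arbitrary compact set, the best bound known to us comes from Fekete points [2]. It gives the factor $(\nu n+1)^{1/\nu}$ with $\nu n+1$ points, and so needs order $n\log n$ points for a bounded factor. Meshes without this logarithm are called optimal [15], and they have been constructed under geometric hypotheses such as convexity [8]. In one complex variable, (1.4) needs no such hypothesis.

Section 2 reduces the question to scalar rational functions and interlacing points. Section 3 proves (1.3), and section 4 proves (1.4). Section 5 compares the bounds with explicit choices of frequencies.

## 2. Reformulation of the problem.

Let $\Omega\subset\mathbb C\cup\{\infty\}$ be nonempty and compact, and suppose that it contains no eigenvalue of $A$. Put $\|G\|_\Omega=\max_{s\in\Omega}\sigma_{\max}(G(s))$. We say that a finite set $X\subset\Omega$ *has factor* $\kappa$ if

$$\|G\|_\Omega\le\kappa\|G\|_X\qquad\text{for all }B,C,D\text{ of all sizes}. \tag{2.1}$$

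Let $\kappa_N(A,\Omega)$ be the infimum of these factors over sets with at most $N$ points. Then

$$K(n,N)=\sup_{A\text{ stable}}\kappa_N(A,i\mathbb R\cup\{\infty\}),\qquad K^*(n,N)=\sup_{A,\Omega}\kappa_N(A,\Omega).$$

We write $\mathcal P_n$ for the complex polynomials of degree at most $n$, and set $q(s)=\det(sI-A)$ and $\mathcal R_q=\{u/q:u\in\mathcal P_n\}$.

LEMMA 2.1. *If $\|r\|_\Omega\le\kappa\|r\|_X$ for every $r\in\mathcal R_q$, then $X$ has factor $\kappa$. The converse holds when $A$ is the companion matrix of $q$.*

*Proof.* For unit vectors $\xi,\eta$, the function $\xi^HG\eta$ lies in $\mathcal R_q$ and is bounded on $X$ by $\|G\|_X$. Maximizing over $\xi$ and $\eta$ gives (2.1). Conversely, the controllable canonical form realizes every $r\in\mathcal R_q$ with the companion matrix as state matrix. ∎

We shall twice use the following limiting argument. Suppose that $\Omega_1\subset\Omega_2\subset\cdots$ have dense union in $\Omega$, and that each $\Omega_\nu$ contains a set $X_\nu$ of at most $N$ points with factor $\kappa$ for $\Omega_\nu$. Regard the $X_\nu$ as $N$-tuples and take a convergent subsequence. Each $G$ is continuous on $\Omega$, so the limit has factor $\kappa$ for $\Omega$.

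On the imaginary axis we use the real variable $\omega$, the polynomial $Q(\omega)=q(i\omega)$ and the space $\mathcal R_Q$. The next lemma shows that it suffices to control one gap in every configuration of frequencies. Its proof is a covering argument of Knaster–Kuratowski–Mazurkiewicz type.

LEMMA 2.2. *Let $Q$ have no zero in $I=[a,b]$, where $a<b$, and let $\kappa\ge1$. Suppose that for all points*

$$x_1<y_1<x_2<y_2<\dots<x_N<y_N \tag{2.2}$$

*of $I$ there is an index $k$ such that $|r(y_k)|\le\kappa\max_j|r(x_j)|$ for all $r\in\mathcal R_Q$. Then there is a set $X\subset I$ of at most $N$ points, containing $a$, such that $\|r\|_I\le\kappa\|r\|_X$ for all $r\in\mathcal R_Q$.*

*Proof.* Let $\Delta$ be the simplex of vectors $\delta\in\mathbb R^N$ with $\delta_k\ge0$ and $\sum\delta_k=b-a$. Each $\delta$ defines points $x_k=a+\sum_{j<k}\delta_j$ and intervals $I_k=[x_k,x_k+\delta_k]$. Let $\Gamma_k$ be the set of $\delta$ for which

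$$\|r\|_{I_k}\le\kappa\max_j|r(x_j)|\qquad\text{for all }r\in\mathcal R_Q .$$

This set is closed, and it contains the face $\delta_k=0$.

The sets $\Gamma_k$ cover $\Delta$. Otherwise, for some $\delta$, every $I_k$ would contain a point $y_k$ at which the inequality fails for some $r$. Since $\kappa\ge1$, no $y_k$ equals an $x_j$. Thus (2.2) holds, contrary to the hypothesis.

Suppose that the $\Gamma_k$ have no common point. With indices taken modulo $N$, the formula

$$\delta'_{k+1}=(b-a)\,\frac{\operatorname{dist}(\delta,\Gamma_k)}{\sum_j\operatorname{dist}(\delta,\Gamma_j)}$$

defines a continuous map of $\Delta$ into itself. By Brouwer's theorem it has a fixed point $\delta$, which lies in some $\Gamma_k$. Then $\delta_{k+1}=0$, so $\delta\in\Gamma_{k+1}$. Continuing in this way gives $\delta=0$, which is impossible. Hence the $\Gamma_k$ have a common point, and its $x_j$ form the required set. ∎

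Finally, we record two known facts about the numbers

$$\Lambda_\ell=\frac1\ell\sum_{j=1}^{\ell}\csc\frac{(2j-1)\pi}{2\ell}=\frac1\ell\sum_{j=1}^{\ell}\cot\frac{(2j-1)\pi}{4\ell}.$$

The second expression is the Lebesgue constant of $\ell$ Chebyshev points, and it satisfies [6, 21]

$$\frac2\pi\log\ell+0.96\le\Lambda_\ell\le\frac2\pi\log\ell+1 . \tag{2.3}$$

The first is the Lebesgue constant of the $\ell$th roots of unity. These are optimal interpolation points on the circle, which gives the following statement.

THEOREM 2.3 (Brutman [5]; Brutman and Pinkus [7]). *For any set of at most $\ell$ points on the unit circle there is $f\in\mathcal P_{\ell-1}$ with $\max_{|z|=1}|f(z)|=1$ and $|f|\le1/\Lambda_\ell$ on the set.*

## 3. Frequencies on the imaginary axis.

In sections 3.1 and 3.2 we fix points (2.2), none of which is a zero of $Q$. We write $X=\{x_j\}$, $Y=\{y_k\}$ and $Z=X\cup Y$. The absolute value of a matrix is taken entrywise.

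### 3.1. An orthogonal Cauchy-like matrix.

The link between interlacing points and orthogonal matrices is classical; see [10] and its references. We need it in the following form.

LEMMA 3.1. *There are positive numbers $\alpha_j,\beta_k$ and a real orthogonal matrix $U$ such that*

$$\beta_kf(y_k)=\sum_jU_{kj}\,\alpha_jf(x_j)\qquad(f\in\mathcal P_{N-1}). \tag{3.1}$$

*Its entries have the form $U_{kj}=\phi_k\psi_j/(y_k-x_j)$ with nonzero real $\phi_k,\psi_j$.*

*Proof.* Let $\Pi(t)=\prod_j(t-x_j)(t-y_j)$. Interlacing gives $\Pi'(x_j)<0<\Pi'(y_k)$. Put $\alpha_j=|\Pi'(x_j)|^{-1/2}$ and $\beta_k=\Pi'(y_k)^{-1/2}$. On the real line $|f|^2$ is a polynomial of degree at most $2N-2$, so its divided difference over $Z$ vanishes. That is,

$$\sum_j|\alpha_jf(x_j)|^2=\sum_k|\beta_kf(y_k)|^2 .$$

The matrix defined by (3.1) is therefore an isometry. Lagrange's formula shows that it is real and has the stated form. ∎

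For $S,T\subset Z$, let $U[S,T]$ be the submatrix with rows $y_k\in S$ and columns $x_j\in T$. Part (a) below uses the Fourier expansion by which Mathias [17] computed the Hadamard multiplier norm of the triangular sign matrix.

LEMMA 3.2.

(a) *We have $\|\,|U|\,\|_2\le\Lambda_N$. If $S$ has at most $\ell$ points, then $\|\,|U[S,S]|\,\|_2\le\Lambda_\ell$.*

(b) *If $S$ lies in an interval that does not meet $T$, then $|U[S,T]|$ and $|U[T,S]|$ have spectral norm at most $1$.*

(c) *If in addition $\operatorname{diam}S\le\operatorname{dist}(S,T)$, then both matrices have Frobenius norm at most $2$.*

*Proof.* Up to signs of rows and columns, $|U|$ has entries $\operatorname{sign}(y_k-x_j)U_{kj}$.

(a) For each root $\zeta$ of $\zeta^\ell=-1$ put

$$s_\zeta=\frac1\ell\sum_{t=0}^{\ell-1}\zeta^{-t}=\frac{2}{\ell(1-\zeta^{-1})}.$$

Then $\sum_\zeta|s_\zeta|=\Lambda_\ell$. Moreover, $\sum_\zeta s_\zeta\zeta^t$ equals $1$ for $0\le t<\ell$ and $-1$ for $-\ell<t<0$. If $\nu(z)$ denotes the position of $z$ in the increasing enumeration of $S$, it follows that

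$$\operatorname{sign}(y_k-x_j)U_{kj}=\sum_\zeta s_\zeta\,\zeta^{\nu(y_k)}U_{kj}\,\zeta^{-\nu(x_j)}\qquad(x_j,y_k\in S).$$

Each matrix multiplying an $s_\zeta$ has norm at most $1$, which gives the bound $\Lambda_\ell$. For the whole matrix use $\ell=N$ and $\nu(x_j)=\nu(y_j)=j$.

(b) Here $\operatorname{sign}(y_k-x_j)$ depends only on the point belonging to $T$. The two matrices are therefore submatrices of $U$, up to signs of rows and columns.

(c) On the block $U[S,T]$ define the rank-one matrix $R_{kj}=|\phi_k\psi_j|/(2\operatorname{dist}(x_j,S))$. The hypothesis gives $R\le|U[S,T]|\le2R$ entrywise. Hence

$$\|U[S,T]\|_F\le2\|R\|_F=2\|R\|_2\le2\|\,|U[S,T]|\,\|_2\le2 .$$

The other block is treated in the same way. ∎

### 3.2. Using the surplus frequencies.

Since $N=n+d$, we may multiply the numerator of $r$ by any $g\in\mathcal P_{d-1}$ before applying (3.1). We choose these multipliers by an orthogonal projection. Let $P$ be the orthogonal projector of $\mathbb C^N$ onto the $d$-dimensional subspace

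$$\big\{(\alpha_jQ(x_j)g(x_j))_{j=1}^N:\ g\in\mathcal P_{d-1}\big\},$$

and define

$$M=UP,\qquad E=\frac1d\sum_{k,j}|U_{kj}|\,|M_{kj}| .$$

Give the points of $Z$ the masses $\mu(x_j)=P_{jj}$ and $\mu(y_k)=(MM^H)_{kk}$. Taking traces, and applying the Cauchy–Schwarz inequality to $M=MP$, we get

$$\mu(X)=\mu(Y)=\|M\|_F^2=d,\qquad|M_{kj}|\le\sqrt{\mu(y_k)\mu(x_j)} . \tag{3.2}$$

LEMMA 3.3. *There is an index $k$ such that $|r(y_k)|\le E\|r\|_X$ for all $r\in\mathcal R_Q$.*

*Proof.* Each column of $M^H=PU^T$ lies in the range of $P$. Hence there is $g_k\in\mathcal P_{d-1}$ with $\alpha_jQ(x_j)g_k(x_j)=\overline{M_{kj}}$ for all $j$. Applying (3.1) to $Qg_k$ gives

$$\beta_kQ(y_k)g_k(y_k)=(UPU^T)_{kk}=\mu(y_k).$$

For $r=u/Q$, applying (3.1) to $ug_k$ now gives

$$\mu(y_k)\,r(y_k)=\sum_jU_{kj}\overline{M_{kj}}\;r(x_j).$$

Since $\mu(Y)=d$, some $k$ with $\mu(y_k)>0$ satisfies $\sum_j|U_{kj}||M_{kj}|\le E\mu(y_k)$. This index has the required property. ∎

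The main estimate follows. We divide $Z$ into pieces of order $\rho$ points and show that all interactions between different pieces contribute only a constant to $E$. The cutting rule is adapted from geometric separator constructions such as [13].

LEMMA 3.4. *We have $E\le\min\{\Lambda_N,\ \sqrt\rho,\ \frac2\pi\log\rho+8\}$.*

*Proof.* The first bound follows from (3.2) and Lemma 3.2(a). The second follows from $dE\le\|U\|_F\|M\|_F=\sqrt{Nd}$.

For the third, put $\ell=\lceil2200\rho\rceil$. Starting from $Z$, we split every set with more than $\ell$ points into two parts, until no such set remains.

*Step 1: one split.* Let $S$ have $s>\ell$ points, and put $s_0=\lceil s/4\rceil$. Let $J_0$ be a shortest closed interval containing $s_0$ points of $S$, and let $L>0$ be its length. By minimality, $J_0$ contains exactly $s_0$ points, and a half-open interval of length $L$ contains at most $s_0-1$.

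Put $h=\lceil1000s/\ell\rceil$ and consider the disjoint shells

$$\{z\in S:\ (\nu-1)L/h<\operatorname{dist}(z,J_0)\le\nu L/h\},\qquad\nu=1,\dots,h .$$

One of them, say $\Sigma$ with index $\nu$, has $\mu(\Sigma)\le\mu(S)/h$. Let $J$ be the closed $\nu L/h$-neighborhood of $J_0$. We split $S$ into $S'=S\cap J$ and $S''=S\setminus J$. The set $S'$ has between $s_0$ and $3s_0-2$ points, so each part has at most $4s/5$ points.

*Step 2: entries separated by this split.* Consider first the terms of $dE$ with one point in $\Sigma$ and the other in $S''$. By (3.2) and Lemma 3.2(b), their sum is at most

$$\sqrt{\mu(\Sigma\cap Y)\mu(S''\cap X)}+\sqrt{\mu(\Sigma\cap X)\mu(S''\cap Y)}\le\sqrt{\mu(\Sigma)\mu(S'')}\le\frac{\mu(S)}{\sqrt h}. \tag{3.3}$$

The other separated entries join $S'\setminus\Sigma$ to $S''$, and we call them *far*. The distance from a point of $S'\setminus\Sigma$ to the nearer endpoint of $J$ lies between $L/h$ and $3L/2$. Group these points by that endpoint and by the range $[2^tL/h,2^{t+1}L/h)$ containing the distance. There are at most $2\log_2(3h)$ groups, and the diameter of each is at most its distance from $S''$. Lemma 3.2(c) gives

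$$\sum_{\text{far entries of this split}}U_{kj}^2\le16\log_2(3h). \tag{3.4}$$

*Step 3: summation over the splits.* The split sets containing a given point form a chain. Their sizes exceed $\ell$ and increase by a factor of at least $5/4$ at each step. Since $\mu(Z)=2d$, the bounds (3.3) sum to at most

$$\frac{2d}{\sqrt{1000}}\sum_{t\ge0}(4/5)^{t/2}<0.6\,d .$$

For fixed $t\ge0$, the split sets with sizes in $(\ell(5/4)^t,\ell(5/4)^{t+1}]$ are pairwise disjoint, so there are at most $(2N/\ell)(4/5)^t$ of them. For each we have $3h\le3003(5/4)^{t+1}$, and hence $\log_2(3h)\le12+(t+1)/3$. By (3.4), the squares of all far entries sum to at most

$$\frac{32N}{\ell}\sum_{t\ge0}\Big(\frac45\Big)^t\Big(12+\frac{t+1}3\Big)<\frac{2200N}{\ell}\le d .$$

The far entries therefore contribute at most $\sqrt d\,\|M\|_F=d$ to $dE$.

Every remaining entry joins two points of the same final piece $S$. By (3.2) and Lemma 3.2(a), that piece contributes at most

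$$\Lambda_\ell\sqrt{\mu(S\cap X)\mu(S\cap Y)}\le\tfrac12\Lambda_\ell\,\mu(S).$$

The final pieces together contribute at most $\Lambda_\ell d$. Thus $E\le\Lambda_\ell+1.6$. Since $\ell\le2201\rho$ and $\frac2\pi\log2201<5$, the claim follows from (2.3). ∎

### 3.3. The optimal factor.

THEOREM 3.5. *Let $\Omega$ be a band $i[a,b]$ with $a<b$, or the whole axis $i\mathbb R\cup\{\infty\}$. Suppose that $A$ has no eigenvalue in $\Omega$, and let $N>n$. Then there is a set $X\subset\Omega$ of at most $N$ points, depending on the system only through the eigenvalues of $A$ and their multiplicities, such that*

$$\|G\|_\Omega\le\min\Big\{\Lambda_N,\ \sqrt\rho,\ \frac2\pi\log\rho+8\Big\}\,\|G\|_X$$

*for all $B,C,D$. For the whole axis, $X$ can be chosen to contain $\infty$.*

*Proof.* For a band, Lemmas 3.3 and 3.4 verify the hypothesis of Lemma 2.2, and Lemma 2.1 gives the result. For the whole axis, apply the limiting argument of section 2 to the bands $i[-\nu,\nu]$. The chosen sets contain $-i\nu$, so their limit contains $\infty$. ∎

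When $\infty\in X$, the number $\|G\|_X$ has exactly the form (1.2). We next show that no other choice of frequencies improves the leading term in the worst case.

THEOREM 3.6. *The inequalities (1.3) hold for all $N>n\ge1$.*

*Proof.* Only the lower bound remains. Write $n=n_1+\dots+n_{d+1}$ with integers $n_\nu\ge\lfloor n/(d+1)\rfloor$. For $\varepsilon>0$, let $A$ be the companion matrix of

$$q(s)=\prod_{\nu=1}^{d+1}(s-i\nu+\varepsilon)^{n_\nu}.$$

Let $X$ be any set of at most $N$ frequencies. Since $\sum(n_\nu+1)=N+1$, one of the disjoint windows $|\omega-\nu|<1/2$ contains at most $n_\nu$ of them. Fix this $\nu$ and put

$$z(s)=\frac{s-i\nu-\varepsilon}{s-i\nu+\varepsilon}.$$

This function maps the extended axis onto the unit circle, and $|z-1|\le4\varepsilon$ on the part of the axis outside the window.

Apply Theorem 2.3, with $\ell=n_\nu+1$, to the point $1$ and the images of the frequencies in the window. The resulting polynomial $f$ gives a function $r=f\circ z\in\mathcal R_q$ with $\|r\|_\infty=1$. Bernstein's inequality gives $|f'|\le n$ on the closed unit disk, so

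$$\|r\|_X\le1/\Lambda_{n_\nu+1}+4n\varepsilon .$$

Now $n_\nu+1\ge\lfloor(N+1)/(d+1)\rfloor\ge\rho/4$. Since $\frac2\pi\log4<0.96$, (2.3) yields $\Lambda_{n_\nu+1}\ge\frac2\pi\log\rho$. The resulting bound on $\|r\|_X$ does not depend on $X$. Apply Lemma 2.1 and let $\varepsilon\to0$. ∎

Local refinement does not remove this loss in general. If $\|G\|_X<\gamma<\|G\|_\infty$, then $\operatorname{diag}(G,\gamma)$ has the same state matrix and norm as $G$. Its largest singular value equals $\gamma$ near every point of $X$, so every starting frequency is already a (nonstrict) local maximizer.

## 4. Arbitrary sets of frequencies.

Lemma 2.2 moves points continuously along an interval. Without that freedom the logarithmic law fails, even on subsets of the imaginary axis.

To see this, take $q(s)=(s+1)^n$. Then $\mathcal R_q$ consists of the polynomials of degree at most $n$ in $z=(s-1)/(s+1)$. Let $\Omega$ correspond to the $(N+1)$st roots of unity. Any $N$ points of $\Omega$ omit a root, which after a rotation we may take to be $1$. The polynomial $1+z+\dots+z^n$ equals $n+1$ there. At every other root it equals $-(z^{n+1}+\dots+z^N)$, which has modulus at most $d$. Every factor is therefore at least $(n+1)/d>\rho-1$.

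### 4.1. A joint extremal problem.

Fekete points of a slightly higher degree, combined with a localized polynomial multiplier, are known to give sampling inequalities on the sphere [16]. On an arbitrary set no suitable multiplier is available in advance. We obtain one by optimizing it together with the points.

The tool is the radial isotropic position of Barthe [1] and Forster [11], whose short proof we include. Put $v(z)=(1,z,\dots,z^{k-1})^T$, and let $\mathcal H$ be the set of Hermitian positive definite $k\times k$ matrices with determinant $1$.

LEMMA 4.1. *Let $z_1,\dots,z_N\in\mathbb C$ be distinct, let $N>k$, and write $v_j=v(z_j)$. The product $\prod_jv_j^HHv_j$ attains its minimum over $H\in\mathcal H$. At a minimizer, the unit vectors $e_j=H^{1/2}v_j/\|H^{1/2}v_j\|_2$ satisfy*

$$\sum_je_je_j^H=\frac Nk\,I . \tag{4.1}$$

*Proof.* Any $k$ of the $v_j$ form a basis. Hence there is $c>0$, independent of $H$, such that among any $k$ of the factors $v_j^HHv_j$ one is at least $c\|H\|_2$. In particular, the $N-k$ largest factors satisfy this bound. By Hadamard's inequality and $\det H=1$, the product of the other $k$ factors is at least a constant $c'>0$. The whole product is therefore at least $c'(c\|H\|_2)^{N-k}$. Its sublevel sets in $\mathcal H$ are compact, so a minimizer exists.

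For a Hermitian matrix $T$ of trace zero, differentiate the logarithm of the product along $H^{1/2}\exp(tT)H^{1/2}$ at $t=0$. This gives $\sum_je_j^HTe_j=0$. Thus $\sum_je_je_j^H$ is a multiple of $I$, and its trace is $N$. ∎

THEOREM 4.2. *Let $\Omega\subset\mathbb C$ be nonempty and compact, let $\tau$ be a positive continuous function on $\Omega$, and let $N>n\ge1$. There is a set $X\subset\Omega$ of at most $N$ points such that*

$$\|\tau u\|_\Omega\le\frac{N}{\lceil d/2\rceil}\,\|\tau u\|_X\qquad(u\in\mathcal P_n). \tag{4.2}$$

*Consequently $K^*(n,N)\le N/\lceil d/2\rceil$.*

*Proof.* The limiting argument of section 2 applies equally to the functions $\tau u$. We may therefore assume that $\Omega$ is finite, and that it has more than $N$ points. Put $k=\lceil d/2\rceil$, so that $k<N$ and $n+2(k-1)\le N-1$. Maximize

$$\Phi(X,H)=\prod_{j<l}|z_j-z_l|\ \prod_j\frac{\tau(z_j)}{v_j^HHv_j} \tag{4.3}$$

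over all $N$-point sets $X=\{z_j\}\subset\Omega$ and all $H\in\mathcal H$. By Lemma 4.1 a maximizer exists, and it satisfies (4.1).

Fix $z\in\Omega\setminus X$ and write $v=v(z)$. Let $L_j\in\mathcal P_{N-1}$ be the Lagrange polynomials of $X$. Replacing $z_j$ by $z$ cannot increase $\Phi$, so

$$|L_j(z)|\le\frac{\tau(z_j)}{\tau(z)}\cdot\frac{v^HHv}{v_j^HHv_j}. \tag{4.4}$$

The polynomial $t\mapsto u(t)\,(v^HHv(t))^2$ belongs to $\mathcal P_{N-1}$. Evaluate its Lagrange representation at $z$ and use (4.4). With $e=H^{1/2}v/\|H^{1/2}v\|_2$, we obtain

$$\tau(z)|u(z)|\le\sum_j\tau(z_j)|u(z_j)|\frac{|v^HHv_j|^2}{(v^HHv)(v_j^HHv_j)}\le\|\tau u\|_X\sum_j|e^He_j|^2 .$$

By (4.1) the last sum equals $N/k$, which proves (4.2).

For the final assertion take $\tau=1/|q|$ and apply Lemma 2.1. If $\infty\in\Omega$, first substitute $s=\lambda+1/t$, where $\lambda$ is an eigenvalue of $A$, and multiply numerators and denominator by $t^n$. The transformed set is compact in $\mathbb C$, and the transformed denominator has no zero on it. ∎

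For finite $\Omega$ the proof gives an exchange procedure. Optimize $H$ for the current $X$, replace a point for which (4.4) fails, and repeat. The value $\max_H\Phi(X,H)$ increases strictly, so the procedure terminates at a set satisfying (4.2). Since $\tau$ is arbitrary, positive continuous frequency weights are also covered.

COROLLARY 4.3. *Let $\Omega\subset\mathbb C\cup\{\infty\}$ be nonempty, compact and free of eigenvalues of $A$. For every integer $\nu\ge1$, it contains a set of at most $3\nu n$ points with factor $3^{1/\nu}$.*

*Proof.* After the substitution above, if it is needed, apply (4.2) with degree $\nu n$, weight $|q|^{-\nu}$ and $N=3\nu n$ to the polynomials $u^\nu$. Take $\nu$th roots and use Lemma 2.1. ∎

### 4.2. Sharpness.

For odd $d$, the upper bound just proved is $2N/(d+1)$. We now show that this is asymptotically optimal.

THEOREM 4.4. *There is an absolute constant $c_0$ such that $K^*(n,N)\ge\frac{2N}{d+1}(1-c_0\rho^{-1/2})$ for all $N>n\ge1$.*

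*Proof.* By enlarging $c_0$, we may assume that $\rho$ exceeds any fixed absolute constant. Below, $c_1,c_2,c_3$ are absolute constants.

*Step 1: an inequality on the sphere.* Let $\sigma$ be normalized area measure on the Riemann sphere. For $g\in\mathcal P_{d-1}$ put

$$F(z)=|g(z)|(1+|z|^2)^{-(d-1)/2}.$$

The family of these functions is invariant under rotations of the sphere. Subharmonicity of $|g|$ gives

$$\int F\,d\sigma\ge|g(0)|\int_0^\infty(1+t)^{-(d+3)/2}\,dt=\frac{2F(0)}{d+1}.$$

By rotation, $\int F\,d\sigma\ge\frac2{d+1}\max F$.

Let $F^*(z)$ be the average of $F$ over the spherical cap centered at $z$ and congruent to $\{|t|\le d^{-1/2}\}$. On the latter disk, both $(1+|t|^2)^{(d-1)/2}$ and the density of $\sigma$ lie between positive absolute constants. Cauchy's estimates for $g$ and $g'$, in terms of the area mean of $|g|$, therefore give

$$|F(t)-F(0)|\le c_1\sqrt d\,|t|\,F^*(0)\qquad\big(|t|\le\tfrac12d^{-1/2}\big). \tag{4.5}$$

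The rotated estimate holds around every point. Also $\int F^*d\sigma=\int F\,d\sigma$ by Fubini's theorem.

Put $N'=\lfloor(N+1)/2\rfloor$. By [19], the sphere has a partition into $N'$ cells of equal area and diameter at most $c_2/\sqrt{N'}$. Choose distinct finite points $t_l$, one in each cell. For large $\rho$, (4.5) bounds $|F(t_l)-F(z)|$ for every $z$ in the cell of $t_l$. Integration gives

$$\frac1{N'}\sum_lF(t_l)\ge(1-c_3\rho^{-1/2})\int F\,d\sigma .$$

Since $2N'\ge N$, we conclude that

$$2\sum_lF(t_l)\ge L\max F,\qquad L:=\frac{2N}{d+1}(1-c_3\rho^{-1/2}). \tag{4.6}$$

*Step 2: construction of the poles.* List each $t_l$ twice, with the two coefficients $\pm(1+|t_l|^2)^{-(d-1)/2}$. If $N$ is even, add one more point with coefficient zero. We obtain points $z_0,\dots,z_N$ and coefficients $\xi_j$ such that, for all $g\in\mathcal P_{d-1}$,

$$\sum_j\xi_jg(z_j)=0, \tag{4.7}$$

$$\sum_j|\xi_jg(z_j)|\ge L\max_j|\xi_jg(z_j)| . \tag{4.8}$$

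As $N'\ge d$, the linear equations (4.7) for $\xi$ have full rank $d$, and the left side of (4.8) is a norm on $\mathcal P_{d-1}$. We can thus perturb the points to be distinct and adjust $\xi$ slightly, so that (4.7) still holds and (4.8) holds strictly, for $g\ne0$, with $L-1$ in place of $L$.

Let $W(z)=\prod_j(z-z_j)$. By divided differences and a dimension count, the solutions of (4.7) are exactly the vectors

$$\xi_j=q(z_j)/W'(z_j),\qquad q\in\mathcal P_n .$$

After a further small perturbation, our $q$ has degree $n$ and does not vanish on $\Omega=\{z_0,\dots,z_N\}$. Rescaling $\xi$ makes $q$ monic. The same description shows that a vector $(f_j)$ lists the values on $\Omega$ of some $r\in\mathcal R_q$ if and only if

$$\sum_j\xi_jf_jg(z_j)=0\qquad(g\in\mathcal P_{d-1}). \tag{4.9}$$

*Step 3: omitting a point.* Any set of at most $N$ points of $\Omega$ omits one point, say $z_0$. We have

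$$(L-2)|\xi_0g(z_0)|\le\sum_{j\ge1}|\xi_jg(z_j)|\qquad(g\in\mathcal P_{d-1}).$$

By the Hahn–Banach theorem, (4.9) has a solution with $f_0=L-2$ and $|f_j|\le1$ for $j\ge1$. Lemma 2.1 gives $K^*(n,N)\ge L-2$. Since $2\le\frac{2N}{d+1}\cdot2\rho^{-1/2}$, the theorem follows. ∎

Translating $\Omega$ and the poles together makes $A$ stable, so stability does not affect (1.4).

## 5. Examples.

EXAMPLE 5.1. *Let $G(s)=s/((s+1)(s+2))$.* Both poles have imaginary part zero, and $G(0)=G(\infty)=0$. Using the imaginary parts of all poles in (1.2) gives $\gamma^{(0)}=0$, whereas $\|G\|_\infty=1/3$. By Theorem 3.5, two suitably chosen frequencies together with $\infty$ have factor $\Lambda_3=5/3$ for every system with this state matrix.

EXAMPLE 5.2. *For stable $A$, let $X$ consist of $N$ points, including $\infty$, that are equally spaced in the phase $\theta(\omega)=2\arg q(i\omega)$.* The phase increases by $2\pi n$ along the axis. If $r\in\mathcal R_q$ and $\|r\|_\infty=1$, the Bernstein–Szegő inequality of [3] applied to $T(\omega)=2|r(i\omega)|^2-1$ gives $|T'|\le\theta'\sqrt{1-T^2}$. A maximizer lies within phase distance $\pi n/N$ of $X$, so this grid has factor $\sec(\pi n/2N)$. That is about $2\rho/\pi$ for large $\rho$.

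The linear growth is real. Let $n<N<2n$, take the poles $-\varepsilon+ij$ for $j=1,\dots,n$, and put $r(s)=\varepsilon/(s-i+\varepsilon)$. As $\varepsilon\to0$, the value of $|r|$ tends to $\sin(\pi n/N)$ at the first finite grid point and to zero at all the others. The ratio $\|r\|_\infty/\|r\|_X$ therefore tends to $1/\sin(\pi/\rho)\ge\rho/\pi$.

Table 1 evaluates the bounds for $n=1006$, the order of Example 5.3 in [12]. At this size the minimum in Theorem 3.5 comes from one of its first two terms, and $\Lambda_N$ is estimated by (2.3).

TABLE 1. *Guaranteed factors for $n=1006$, rounded up.*

| $N$ | Phase grid, axis | Theorem 3.5, axis | Theorem 4.2, any set |
|---|---|---|---|
| 1007 | 641.1 | 5.41 | 1007 |
| 1016 | 64.7 | 5.41 | 203.2 |
| 1106 | 7.07 | 3.33 | 22.12 |
| 2012 | 1.42 | 1.42 | 4 |

## 6. Conclusions.

With suitable frequencies, the starting value (1.2) bounds the $H_\infty$-norm from both sides, simultaneously for all systems sharing a state matrix. On the imaginary axis the worst-case factor is $\frac2\pi\log\rho+O(1)$. On arbitrary compact sets without poles it has order $\rho$, and for odd $d$ it is asymptotic to $2N/(d+1)$ as $\rho\to\infty$.

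These guarantees use all the eigenvalues of $A$. They concern the starting value and do not imply that Newton's method reaches the global maximum. The frequencies of Theorem 3.5 come from a fixed point argument, and we have not given an efficient algorithm for finding them.

## References

[1] F. Barthe, *On a reverse form of the Brascamp–Lieb inequality*, Invent. Math., 134 (1998), pp. 335–361.

[2] T. Bloom, L. Bos, J.-P. Calvi, and N. Levenberg, *Polynomial interpolation and approximation in $\mathbb C^d$*, Ann. Polon. Math., 106 (2012), pp. 53–81.

[3] P. Borwein, T. Erdélyi, and J. Zhang, *Chebyshev polynomials and Markov–Bernstein type inequalities for rational spaces*, J. London Math. Soc. (2), 50 (1994), pp. 501–519.

[4] N. A. Bruinsma and M. Steinbuch, *A fast algorithm to compute the $H_\infty$-norm of a transfer function matrix*, Systems Control Lett., 14 (1990), pp. 287–293.

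[5] L. Brutman, *On the polynomial and rational projections in the complex plane*, SIAM J. Numer. Anal., 17 (1980), pp. 366–372.

[6] L. Brutman, *Lebesgue functions for polynomial interpolation: A survey*, Ann. Numer. Math., 4 (1997), pp. 111–127.

[7] L. Brutman and A. Pinkus, *On the Erdős conjecture concerning minimal norm interpolation on the unit circle*, SIAM J. Numer. Anal., 17 (1980), pp. 373–375.

[8] F. Dai and A. Prymak, *Optimal polynomial meshes exist on any multivariate convex domain*, Found. Comput. Math., 24 (2024), pp. 989–1018.

[9] V. N. Dubinin, *Lower bound for the discrete norm of a polynomial on the circle*, Math. Notes, 90 (2011), pp. 284–287.

[10] D. Fasino, *Orthogonal Cauchy-like matrices*, Numer. Algorithms, 92 (2023), pp. 619–637.

[11] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. System Sci., 65 (2002), pp. 612–625.

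[12] M. A. Freitag, A. Spence, and P. Van Dooren, *Calculating the $H_\infty$-norm using the implicit determinant method*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 619–635.

[13] S. Har-Peled, *A simple proof of the existence of a planar separator*, arXiv:1105.0103, 2011.

[14] S. Kalmykov and A. Lukashov, *Estimates of Lebesgue constants for Lagrange interpolation processes by rational functions under mild restrictions to their fixed poles*, arXiv:2202.12153, 2022.

[15] A. Kroó, *On optimal polynomial meshes*, J. Approx. Theory, 163 (2011), pp. 1107–1124.

[16] J. Marzo and J. Ortega-Cerdà, *Equidistribution of Fekete points on the sphere*, Constr. Approx., 32 (2010), pp. 513–521.

[17] R. Mathias, *The Hadamard operator norm of a circulant and applications*, SIAM J. Matrix Anal. Appl., 14 (1993), pp. 1152–1167.

[18] E. Mengi, *Large-scale estimation of dominant poles of a transfer function by an interpolatory framework*, arXiv:2107.08286, 2021.

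[19] E. A. Rakhmanov, E. B. Saff, and Y. M. Zhou, *Minimal discrete energy on the sphere*, Math. Res. Lett., 1 (1994), pp. 647–662.

[20] E. Rakhmanov and B. Shekhtman, *On discrete norms of polynomials*, J. Approx. Theory, 139 (2006), pp. 2–7.

[21] T. J. Rivlin, *The Chebyshev Polynomials*, Wiley, New York, 1974.

[22] T. Sheil-Small, *An inequality for the modulus of a polynomial evaluated at the roots of unity*, Bull. Lond. Math. Soc., 40 (2008), pp. 956–964.
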